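\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=28mm]{geometry}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\Er{{\mathsf E}}
\def\GG{{\mathcal G}}
\def\MM{{\mathcal M}}
\def\OO{{\mathcal O}}
\def\RR{{\mathcal R}}
\def\TT{{\mathcal T}}
\def\Ab{\boldsymbol{A}}
\def\Gb{\boldsymbol{G}}
\def\ub{\boldsymbol{u}}
\def\gb{\boldsymbol{\gamma}}
\def\nnz{\operatorname{nnz}}
\def\norm#1#2{\|#1\|_{#2}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Optimal sparsity of expected solution operators]{Optimal Sparsity of Expected Solution Operators for Random Diffusion Problems}
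\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider linear diffusion problems with random coefficients and homogeneous Dirichlet conditions on a bounded Lipschitz polytope in $\R^d$. We prove that the expected solution operator is approximated to accuracy $\delta$ in the $L^2$ operator norm by a Haar matrix with $\OO(\delta^{-d})$ nonzero entries, which can be stored in $\OO(\delta^{-d})$ bits. This removes the factor $|\log\delta|^{2d+1}$ from a theorem of Feischl and Peterseim, as well as its dependence on the contrast. Each realization of the coefficient must be bounded and elliptic, but the only quantitative assumption is that the expected reciprocal of the pointwise ellipticity constant lies in $L^p$ for some $p>d/2$, $p\ge1$. This covers log-normal coefficients generated by Gaussian fields with bounded realizations. The order $\delta^{-d}$ is optimal in the Haar basis for every such distribution. In the worst case over coefficients, it is also optimal for every orthonormal basis and every binary encoding.
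\end{abstract}
\maketitle

\section{Introduction}
Let $\Ab$ be a random diffusion coefficient on a domain $D\subset\R^d$, and let $\Gb(\omega)$ be the inverse of $-\operatorname{div}(\Ab(\omega)\nabla\,\cdot\,)$ under homogeneous Dirichlet conditions. The mean response to a deterministic source $f$ is $\GG f$, where
\[
\GG:=\E[\Gb]
\]
is the expected solution operator. A compressed version of $\GG$ gives this response for any number of sources without further sampling.

Feischl and Peterseim \cite{FP20} proved that such a compression exists without stationarity, ergodicity or smoothness. For $d\le3$ and symmetric coefficients with deterministic spectral bounds $0<\gamma_{\min}<\gamma_{\max}$, their main theorem provides a matrix in the Haar basis that approximates $\GG$ to accuracy $\delta$ and has
\[
\OO\big(|\log\delta|^{2d+1}\delta^{-d}\big)
\]
nonzero entries. The constant depends on the contrast $\gamma_{\max}/\gamma_{\min}$, and the log-normal case is left open there.

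This paper determines the exact order. Let $\gb(\omega,x)$ be the ellipticity constant of $\Ab(\omega)$ at the point $x$. Suppose that each realization is bounded and elliptic, and that $\norm{\E[1/\gb]}{L^p(D)}\le\kappa$ for some $p>d/2$, $p\ge1$. For $0<\delta\le\kappa$ we construct a Haar matrix $R^\delta$, with associated operator $\RR^\delta$, such that
\[
\norm{\GG-\RR^\delta}{L^2(D)\to L^2(D)}\le\delta
\qquad\text{and}\qquad
\nnz(R^\delta)\le C(\kappa/\delta)^d
\]
(see Theorem~\ref{t:main}). Here $\nnz$ counts nonzero entries. The same bound holds for the number of bits needed for their positions and values. The constant $C$ does not depend on the coefficient, which need not be symmetric, and $d$ is arbitrary.

Section~\ref{s:lower} contains matching lower bounds. In the Haar basis, every distribution of this kind requires $c\,\delta^{-d}$ entries for small $\delta$. For any other orthonormal basis or binary encoding, some deterministic coefficient of prescribed contrast greater than one requires $c\,\delta^{-d}$ entries or bits. The theorem fails for $1\le p<d/2$. We do not settle the endpoint $p=d/2$.
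\medskip

The construction in \cite{FP20} uses localized orthogonal decomposition \cite{MP14} and gamblets \cite{Owh17}, followed by a truncation of the Haar matrix to a hyperbolic cross. To our knowledge, its bound is the best one available for general distributions. Hierarchical matrices \cite{BH03}, sparse Cholesky factors \cite{SSO21,SO24} and superlocalized bases \cite{GMPZ24} compress the solution operator of a single uniformly elliptic coefficient, with ranks or localization radii that grow with the accuracy. The error analyses of numerical stochastic homogenization in \cite{FGP21,HMP25} use stationarity and decorrelation.

We keep the hyperbolic cross from \cite{FP20}, but adapt its levels to $\E[1/\gb]$ in the manner of Birman and Solomjak \cite{BS67} (Section~\ref{s:layers}). This leaves one logarithm. No choice of entries to delete can remove it, even for the Laplacian (Proposition~\ref{p:trunc}). We therefore also change the retained entries, by unbiased random rounding (Section~\ref{s:rounding}). Sparsification and quantization of this kind are due to Achlioptas and McSherry \cite{AM07} and to Arora, Hazan and Kale \cite{AHK06}.

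Rounding gives a sparse result when the sum of the absolute values of the entries is small. Our main analytical step is a bound for this sum which is free of the contrast and linear in $1/\gb$, so that it can be averaged (Section~\ref{s:entries}). It is a continuum relative of the localization of electrical flows, proved by Schild, Rao and Srivastava \cite{SRS18} and sharpened by Gurel-Gurevich, Nachmias and Sachdeva \cite{GNS26}. From that line of work we take the idea of expanding the inverse into products, using a measure built from the weights. The graph estimates grow with the total number of vertices, whereas we need a bound whose loss depends only on the coarser of two scales. We obtain it from Stampacchia's truncation method \cite{Sta65}. For stationary, uniformly elliptic media, related bounds on mixed derivatives of Green's functions go back to \cite{DD05}.

The construction also applies to sample means (Section~\ref{s:sampling}). Our results concern the size of the compressed operator and the number of samples. We make no claim about the cost of solving the sample problems.
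\medskip

We now fix the model problem. Let $D\subset\R^d$, $d\ge1$, be a bounded Lipschitz polytope and let $V:=H^1_0(D)$. We write $(\cdot,\cdot)$ for the inner product of $L^2(D)$. The symbol $\|\cdot\|$ denotes the norm of $L^2(D)$, the induced operator norm, or the spectral norm of a matrix. A coefficient $A\in L^\infty(D;\R^{d\times d})$ is \emph{admissible} if
\[
\gamma(x):=\min_{|\xi|=1}A(x)\xi\cdot\xi
\]
has a positive essential infimum. Its solution operator $G$ maps $f\in L^2(D)$ to the function $u\in V$ with
\begin{equation}\label{e:model}
a(u,v):=\int_D A\nabla u\cdot\nabla v\,dx=(f,v)\quad\text{for all }v\in V.
\end{equation}
The adjoint $G^*$ is the solution operator of $A^T$, which has the same $\gamma$.

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space and let $\Ab\colon\Omega\times D\to\R^{d\times d}$ be jointly measurable. Throughout, almost every realization is assumed admissible, with no uniformity in $\omega$. Bold letters denote the corresponding random objects. The map $\omega\mapsto\Gb(\omega)f\in V$ is measurable, being a pointwise limit of Galerkin approximations in fixed subspaces. Our quantitative assumption is
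\begin{equation}\label{e:ass}
w:=\E[1/\gb]\quad\text{satisfies}\quad\norm{w}{L^p(D)}\le\kappa
\quad\text{for some }p\in[1,\infty)\text{ with }p>d/2.
\end{equation}
In the setting of \cite{FP20}, it holds for every such $p$ with $\kappa=|D|^{1/p}/\gamma_{\min}$. We define $\GG$ by $(g,\GG f):=\E[(g,\Gb f)]$. Lemma~\ref{l:blocks} shows that this is a bounded operator on $L^2(D)$.

\section{Distribution-adapted layers of the Haar basis}\label{s:layers}
Let $\TT_0,\TT_1,\dots$ be nested partitions of $D$, up to null sets, into open cells. For $T\in\TT_n$ put $h_T:=2^{-n}$, and let $v_T$ denote the mean of a function $v$ over $T$. We assume that there is a constant $C_\TT$ such that
\begin{equation}\label{e:mesh}
\operatorname{diam}T\le C_\TT h_T,\qquad |T|\ge C_\TT^{-1}h_T^d,\qquad
\norm{v-v_T}{L^1(T)}\le C_\TT h_T\norm{\nabla v}{L^1(T)}
\end{equation}
for all cells $T$ and all $v\in W^{1,1}(D)$. Shape-regular uniform refinements of simplicial or Cartesian meshes have these properties. The notation $\lesssim$ hides constants that depend only on $d$, $D$, $p$ and $C_\TT$. By \eqref{e:mesh}, $\#\TT_n\lesssim2^{dn}$ and each cell has a bounded number of children.

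The Haar basis $(\phi_i)_{i\in I}$ consists of scaling functions and wavelets. The scaling functions are $|T|^{-1/2}\chi_T$ for $T\in\TT_0$. The wavelets of a cell $T$ are an orthonormal basis of the functions that vanish outside $T$, are constant on its children, and have mean zero. They satisfy $\norm{\phi_i}{L^\infty}\lesssim h_T^{-d/2}$. The Haar basis is an orthonormal basis of $L^2(D)$. We identify a matrix $X$ with the operator $f\mapsto\sum_{i,j}X_{ij}(\phi_j,f)\phi_i$, which has the same norm.

For $f\in L^2(D)$ and $0\le\rho\in L^\infty(D)$, we write
\begin{equation}\label{e:prec}
f\prec\rho\qquad\text{if}\qquad|(f,v)|\le\int_D\rho\,|\nabla v|\,dx\quad\text{for all }v\in V.
\end{equation}
For a suitable $C\lesssim1$ we have $\phi_i\prec\rho_i$, where
\[
\rho_i:=\begin{cases}Ch_T^{1-d/2}\chi_T&\text{if $\phi_i$ is a wavelet of the cell $T$,}\\
C&\text{if $\phi_i$ is a scaling function.}\end{cases}
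\]
This follows from \eqref{e:mesh} and from Friedrichs' inequality in $W^{1,1}_0(D)$, respectively. Consequently $\sum_ix_i\phi_i\prec\sum_i|x_i|\rho_i$ for all finite sums.

Where $w$ is large, a finer resolution is needed. We therefore sort the cells by the quantity
\[
J(T):=\kappa^{-1}h_T^\beta\,\norm{w}{L^p(T)}\in(0,1],\qquad\beta:=2-d/p>0.
\]
A cell belongs to \emph{layer} $k\in\N_0$ if $4^{-k-1}<J(T)\le4^{-k}$. Let $\mathcal S_k$ be the set of cells in the layers $0,\dots,k$. Let $I_k$ index the wavelets of the cells in layer $k$, and add the scaling functions to $I_0$. The sets $I_k$ are deterministic and partition $I$.

\begin{lemma}\label{l:layers}
The set $\mathcal S_k$ is closed under taking parents. Moreover, for all $x\in\R^{I_k}$,
\begin{align}
\#\mathcal S_k+\#I_k&\lesssim2^{dk},\label{e:count}\\
\Big\|\sum_{i\in I_k}|\phi_i|\Big\|_{L^\infty}&\lesssim2^{dk/\beta},\label{e:sup}\\
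\int_Dw\Big(\sum_{i\in I_k}|x_i|\rho_i\Big)^2dx&\lesssim\kappa\,4^{-k}\sum_{i\in I_k}x_i^2.\label{e:flux}
\end{align}
\end{lemma}
\begin{proof}
If $T'$ is a child of $T$, then $J(T')\le2^{-\beta}J(T)$. This proves the first claim. It also shows that every point lies in at most $1+2/\beta$ cells of any one layer.

Since $\sum_{T\in\TT_n}J(T)^p\le2^{-n(2p-d)}$, at most $4^{p(k+1)}2^{-n(2p-d)}$ cells of $\TT_n$ belong to $\mathcal S_k$. Hence
\[
\#\mathcal S_k\lesssim\sum_{n\le k}2^{dn}+4^{pk}\sum_{n>k}2^{-n(2p-d)}\lesssim2^{dk},
\]
which gives \eqref{e:count}. A cell in layer $k$ satisfies $h_T^\beta\ge J(T)>4^{-k-1}$, and therefore $h_T^{-d/2}\le2^{d(k+1)/\beta}$. Together with the bounded overlap, this gives \eqref{e:sup}. For a wavelet of such a cell, H\"older's inequality yields
\[
\int_Dw\rho_i^2\,dx\lesssim h_T^{2-d}|T|^{1-1/p}\norm{w}{L^p(T)}\lesssim\kappa J(T)\le\kappa4^{-k}.
\]
For each of the boundedly many scaling functions, the integral is $\lesssim\kappa$. The bounded overlap now implies \eqref{e:flux}.
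\end{proof}

For a matrix $X$ indexed by $I\times I$, let $X_{(k,\ell)}$ be its restriction to $I_k\times I_\ell$. The blocks with a fixed value of $k+\ell$ occupy disjoint sets of rows and disjoint sets of columns. Hence
\begin{equation}\label{e:anti}
\|X\|\le\sum_{n\ge0}\max_{k+\ell=n}\|X_{(k,\ell)}\|.
\end{equation}
The next lemma extends the block decay used in \cite{FP20} to assumption \eqref{e:ass}.

\begin{lemma}\label{l:blocks}
The operator $\GG$ is well defined and bounded. Its matrix $R_{ij}:=(\phi_i,\GG\phi_j)$ satisfies
\begin{equation}\label{e:blocks}
\|R_{(k,\ell)}\|\lesssim\kappa\,2^{-k-\ell}.
\end{equation}
If $R^{[L]}$ arises from $R$ by deleting all blocks with $k+\ell>L$, then $\|R-R^{[L]}\|\lesssim\kappa2^{-L}$.
\end{lemma}
\begin{proof}
Let $A$ be admissible and $f\prec\rho$. Testing \eqref{e:model} with $Gf$ and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{e:energy}
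\int_D\gamma|\nabla Gf|^2\,dx\le\int_D\rho^2/\gamma\,dx.
\end{equation}
If also $g\prec\rho'$, then $|(g,Gf)|^2\le\int_D\rho^2/\gamma\,dx\int_D(\rho')^2/\gamma\,dx$. For deterministic $\rho$ and $\rho'$, the Cauchy--Schwarz inequality on $\Omega$ shows
\[
\E|(g,\Gb f)|\le\Big(\int_Dw\rho^2\,dx\Big)^{1/2}\Big(\int_Dw(\rho')^2\,dx\Big)^{1/2}.
\]
By \eqref{e:flux}, we get $\E|(g,\Gb f)|\lesssim\kappa2^{-k-\ell}\|g\|\|f\|$ whenever $g$ and $f$ are spanned by the basis functions in $I_k$ and $I_\ell$, respectively. Summation over $k$ and $\ell$ yields $\E|(g,\Gb f)|\lesssim\kappa\|g\|\|f\|$ for finite Haar sums. Fatou's lemma extends this to all $f,g\in L^2(D)$. Thus $\GG$ is bounded and \eqref{e:blocks} holds. The last assertion follows from \eqref{e:anti}.
\end{proof}

The matrix $R^{[L]}$ has $\OO((L+1)2^{dL})$ nonzero entries. The factor $L+1$ is the number of blocks with $k+\ell=L$. To remove it, we have to compress the blocks in which both $k$ and $\ell$ are large.

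\section{Absolute sums of matrix entries}\label{s:entries}
We first work with one admissible coefficient $A$ and a weight $\rho\in L^\infty(D)$ with $\rho\ge1$. For the next two lemmas we impose the normalization
\begin{equation}\label{e:normal}
\int_D\rho^2/\gamma\,dx=\frac12.
\end{equation}
Define a bounded density $\nu$ and a probability measure $\mu$ on $D$ by
\[
\nu:=\frac{\rho^2}{\gamma}+\frac1{2|D|},\qquad d\mu:=\nu\,dx.
\]
For measurable $E\subset D$ and $v\in V$, we have
\begin{equation}\label{e:mu}
|E|\le2|D|\,\mu(E),\qquad
\int_E\rho|\nabla v|\,dx\le\mu(E)^{1/2}\Big(\int_E\gamma|\nabla v|^2\,dx\Big)^{1/2}.
\end{equation}
For $\lambda\ge0$, let $G_\lambda f\in V$ be the solution $v$ of
\begin{equation}\label{e:res}
a(v,z)+\lambda\int_Dvz\,d\mu=(f,z)\quad\text{for all }z\in V.
\end{equation}
Then $G_0=G$, and the $L^2(D)$-adjoint $G_\lambda^*$ is the corresponding operator for $A^T$. The use of $\mu$ in the zero-order term makes the following estimates independent of $A$.

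\begin{lemma}\label{l:moments}
Let $\lambda>0$ and $2\le r<\infty$, and let $f\in L^\infty(D)$ satisfy $f\prec\rho$. Then
\[
\norm{G_\lambda f}{L^\infty}\le\frac{2|D|}{\lambda}\norm{f}{L^\infty}
\qquad\text{and}\qquad
\norm{G_\lambda f}{L^r(\mu)}\le\frac12\sqrt{\frac r\lambda}.
\]
The same bounds hold for $G_\lambda^*$.
\end{lemma}
\begin{proof}
Put $v:=G_\lambda f$ and $t:=2|D|\norm{f}{L^\infty}/\lambda$. On $\{v>t\}$ we have $f-\lambda\nu v\le0$. Testing \eqref{e:res} with $(v-t)_+$ therefore shows $v\le t$. Applying this to $-v$ completes the proof of the first bound.

Since $v$ is bounded, $|v|^{r-2}v$ belongs to $V$. With this test function, \eqref{e:prec} and Young's inequality give
\begin{align*}
(r-1)\int_D|v|^{r-2}\gamma|\nabla v|^2\,dx+\lambda\int_D|v|^r\,d\mu
&\le(r-1)\int_D|v|^{r-2}\rho|\nabla v|\,dx\\
&\le(r-1)\int_D|v|^{r-2}\Big(\gamma|\nabla v|^2+\frac{\rho^2}{4\gamma}\Big)dx.
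\end{align*}
The gradient terms cancel. As $\mu$ is a probability measure, we are left with
\[
\lambda\norm{v}{L^r(\mu)}^r\le\frac r4\int_D|v|^{r-2}\,d\mu\le\frac r4\norm{v}{L^r(\mu)}^{r-2}.\qedhere
\]
\end{proof}

The moment bound can be turned into a pointwise one, at a price that is only logarithmic in $\norm{f}{L^\infty}$.

\begin{lemma}\label{l:pointwise}
Let $K\ge e$, $\norm{f}{L^\infty}\le K$ and $f\prec\rho$. Then, for all $\lambda>0$,
\[
\sqrt\lambda\,\norm{G_\lambda f}{L^\infty}\lesssim
b_K(\lambda):=\min\big\{\sqrt{\ln K},\;K\lambda^{1/(8d)},\;K\lambda^{-1/2}\big\}.
\]
\end{lemma}
\begin{proof}
Put $v:=G_\lambda f$. For $t>0$ define
\[
E_t:=\{|v|>t\},\qquad z_t:=\operatorname{sign}(v)(|v|-t)_+\in V,\qquad Y_t^2:=\int_D\gamma|\nabla z_t|^2\,dx.
\]
We use H\"older's inequality, the embedding $W^{1,1}_0(D)\subset L^{d/(d-1)}(D)$ (with $L^\infty$ if $d=1$), and \eqref{e:mu} with $\rho\ge1$. They give
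\[
\norm{z_t}{L^1(D)}\lesssim|E_t|^{1/d}\norm{\nabla z_t}{L^1(D)}\le|E_t|^{1/d}\mu(E_t)^{1/2}Y_t.
\]
Testing \eqref{e:res} with $z_t$ shows $Y_t^2+\lambda\int_Dz_t^2\,d\mu\le K\norm{z_t}{L^1(D)}$. By Young's inequality,
\[
\lambda\int_Dz_t^2\,d\mu\lesssim K^2|E_t|^{2/d}\mu(E_t).
\]
Fix $t_0>0$. For $t\ge t_0$ we have $|E_t|^2\lesssim|E_{t_0}|\,\mu(E_t)$. Hence, for $s>t\ge t_0$,
\[
\mu(E_s)\le\frac{B^2}{(s-t)^2}\,\mu(E_t)^{1+1/d},\qquad B:=CK\lambda^{-1/2}|E_{t_0}|^{1/(2d)},
\]
with $C\lesssim1$. If $B>0$, set $t_n:=t_0+2^{d+1}B(1-2^{-n})$. Then $\mu(E_{t_{n+1}})\le4^{n-d}\mu(E_{t_n})^{1+1/d}$, and induction from $\mu(E_{t_0})\le1$ gives $\mu(E_{t_n})\le4^{-dn}$. Letting $n\to\infty$, we obtain
\begin{equation}\label{e:stamp}
\sqrt\lambda\,\norm{v}{L^\infty}\lesssim\sqrt\lambda\,t_0+K|E_{t_0}|^{1/(2d)}\qquad\text{for every }t_0>0.
\end{equation}
If $B=0$, this is immediate.

For the first bound, take $r:=2d\ln K$ and $t_0:=\frac e2\sqrt{r/\lambda}$. Lemma~\ref{l:moments} and Markov's inequality give $|E_{t_0}|\lesssim\mu(E_{t_0})\le e^{-r}=K^{-2d}$. The right-hand side of \eqref{e:stamp} is then $\lesssim\sqrt{\ln K}$.

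The third bound is contained in Lemma~\ref{l:moments}, and it implies the second one if $\lambda\ge1$. Let $\lambda<1$. Testing \eqref{e:res} with $v$ and using \eqref{e:mu} shows $\int_D\gamma|\nabla v|^2\,dx\le1$. Therefore $\norm{v}{L^1(D)}\lesssim\norm{\nabla v}{L^1(D)}\le1$. The choice $t_0:=\lambda^{-1/4}$ gives $|E_{t_0}|\lesssim\lambda^{1/4}$, and the right-hand side of \eqref{e:stamp} is $\lesssim\lambda^{1/4}+K\lambda^{1/(8d)}\le2K\lambda^{1/(8d)}$.
\end{proof}

In the next estimate, no quantitative $L^\infty$ bound is imposed on the functions $g_j$. They may thus oscillate on arbitrarily fine scales.

\begin{lemma}[Localization]\label{l:loc}
Let $A$ be admissible and $1\le\rho\in L^\infty(D)$, without assuming \eqref{e:normal}. Let $f_1,\dots,f_m,g_1,\dots,g_m\in L^\infty(D)$ and $K\ge\max\{e,m\}$ satisfy
\[
\Big\|\sum_{j=1}^m|f_j|\Big\|_{L^\infty}\le K,\qquad
\sum_{j=1}^m\sigma_jf_j\prec\rho\ \text{ for all }\sigma\in\{\pm1\}^m,\qquad
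g_j\prec\rho\ \text{ for all }j.
\]
Then
\[
\sum_{j=1}^m|(g_j,Gf_j)|\lesssim(\ln K)^2\int_D\rho^2/\gamma\,dx.
\]
\end{lemma}
\begin{proof}
Both sides are homogeneous of degree $-1$ in $A$, so we may assume \eqref{e:normal}. Since $A$ is admissible, the operators $G_\lambda$ are bounded on $L^2(D)$ uniformly in $\lambda\ge0$. They satisfy $G_{\lambda'}-G_\lambda=(\lambda-\lambda')G_\lambda\nu G_{\lambda'}$. Hence $\lambda\mapsto G_\lambda$ is continuously differentiable with derivative $-G_\lambda\nu G_\lambda$. By Lemma~\ref{l:moments}, $G_\lambda f_j\to0$ as $\lambda\to\infty$. It follows that
\[
(g_j,Gf_j)=\int_0^\infty\int_D(G_\lambda^*g_j)(G_\lambda f_j)\,d\mu\,d\lambda,
\]
and therefore
\begin{equation}\label{e:product}
\sum_j|(g_j,Gf_j)|\le\int_0^\infty\Big\|\max_j|G_\lambda^*g_j|\Big\|_{L^1(\mu)}\Big\|\sum_j|G_\lambda f_j|\Big\|_{L^\infty}d\lambda.
\end{equation}
Lemma~\ref{l:moments} with $r:=2\ln K$ bounds the first factor by
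\[
\Big(\sum_j\norm{G_\lambda^*g_j}{L^r(\mu)}^r\Big)^{1/r}\le\frac{m^{1/r}}2\sqrt{\frac r\lambda}\lesssim\sqrt{\frac{\ln K}\lambda}.
\]
Almost everywhere, $\sum_j|G_\lambda f_j|=\max_\sigma G_\lambda(\sum_j\sigma_jf_j)$. By Lemma~\ref{l:pointwise}, the second factor is thus $\lesssim\lambda^{-1/2}b_K(\lambda)$. Splitting the range of integration at $K^{-8d}$ and $K^2$ gives
\[
\int_0^\infty b_K(\lambda)\,\frac{d\lambda}\lambda\le8d+(8d+2)(\ln K)^{3/2}+2.
\]
Inserting these bounds into \eqref{e:product} proves the lemma.
\end{proof}

We now return to the random coefficient.

\begin{lemma}\label{l:entries}
For all $k,\ell\ge0$,
\[
\sum_{i\in I_\ell}\sum_{j\in I_k}|R_{ij}|\lesssim\kappa\,(1+\min\{k,\ell\})^2\,2^{(d/2-1)(k+\ell)}.
\]
\end{lemma}
\begin{proof}
Replacing $\Ab$ by $\Ab^T$ transposes $R$ and preserves the layers, so we may assume $k\le\ell$. Put $\alpha_n:=2^{(1-d/2)n}$ and
\[
\rho:=1+\alpha_k\sum_{j\in I_k}\rho_j+\alpha_\ell\sum_{i\in I_\ell}\rho_i.
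\]
This weight is bounded and deterministic. Since $\alpha_n^24^{-n}2^{dn}=1$, the estimates \eqref{e:count} and \eqref{e:flux} give $\int_Dw\rho^2\,dx\lesssim\kappa$.

Fix $\omega$ such that $\Ab(\omega)$ is admissible. For $j\in I_k$ define
\[
f_j:=\alpha_k\phi_j,\qquad g_j:=\alpha_\ell\sum_{i\in I_\ell}\operatorname{sign}\big((\phi_i,\Gb(\omega)\phi_j)\big)\phi_i.
\]
By \eqref{e:count} and \eqref{e:sup}, these functions satisfy the hypotheses of Lemma~\ref{l:loc} with a deterministic $K$ such that $\ln K\lesssim1+k$. Hence
\[
\alpha_k\alpha_\ell\sum_{i\in I_\ell}\sum_{j\in I_k}|(\phi_i,\Gb(\omega)\phi_j)|
=\sum_{j\in I_k}(g_j,\Gb(\omega)f_j)\lesssim(1+k)^2\int_D\frac{\rho^2}{\gb(\omega)}\,dx.
\]
Taking expectations proves the claim.
\end{proof}

\section{Random rounding and sparsity}\label{s:rounding}
Let $X$ be a finite matrix and $\tau>0$. The \emph{random rounding of $X$ with step $\tau$} is the matrix $\tau Z$, where the integers $Z_{ij}$ are independent and
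\[
Z_{ij}:=\begin{cases}\lfloor X_{ij}/\tau\rfloor+1&\text{with probability }X_{ij}/\tau-\lfloor X_{ij}/\tau\rfloor,\\
\lfloor X_{ij}/\tau\rfloor&\text{otherwise.}\end{cases}
\]
We write $\Er$ for the expectation over these choices. The following estimate is essentially that of \cite{AHK06}.

\begin{lemma}\label{l:round}
For $X\in\R^{m\times n}$,
\[
\Er\|X-\tau Z\|\lesssim\tau\sqrt{m+n}\qquad\text{and}\qquad
\Er\sum_{i,j}|Z_{ij}|=\tau^{-1}\sum_{i,j}|X_{ij}|.
\]
\end{lemma}
\begin{proof}
We have $\Er Z_{ij}=X_{ij}/\tau$, and the two possible values of $Z_{ij}$ never have opposite signs. This proves the identity.

The entries of $Y:=X-\tau Z$ are independent and centered, and each ranges over an interval of length $\tau$. For unit vectors $x,y$, Hoeffding's inequality bounds the probability of $x\cdot Yy>t$ by $\exp(-2t^2/\tau^2)$. The two unit spheres have $\frac14$-nets with at most $9^m$ and $9^n$ points, and $\|Y\|$ is at most twice the maximum of $x\cdot Yy$ over these nets. So $\|Y\|>2t$ has probability at most $\min\{1,9^{m+n}\exp(-2t^2/\tau^2)\}$. Integration in $t$ gives the estimate.
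\end{proof}

\begin{lemma}\label{l:code}
Let $z\in\Z^P$ and $s:=\sum_i|z_i|$. Then $\nnz(z)\le\sqrt{Ps}$. For given $P$, there is a prefix-free code that describes every such $z$ with $\OO(1+\sqrt{Ps})$ bits.
\end{lemma}
\begin{proof}
The first claim follows from $\nnz(z)\le\min\{P,s\}$. For the second, encode $s$ in a prefix-free way with $\OO(1+\ln(1+s))$ bits. Then give the position of $z$ in a fixed list of all integer vectors of $\ell^1$ norm at most $s$. Choosing the support, the signs and the moduli shows that the list has length
\[
\sum_{n\ge0}2^n\binom Pn\binom sn\le\sum_{n\ge0}\frac{(2Ps)^n}{(n!)^2}\le\exp\big(2\sqrt{2Ps}\big).\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{t:main}
Let almost every realization of $\Ab$ be admissible, let \eqref{e:ass} hold, and let the meshes satisfy \eqref{e:mesh}. For every $0<\delta\le\kappa$ there is a Haar matrix $R^\delta$, with associated operator $\RR^\delta$, such that
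\[
\norm{\GG-\RR^\delta}{L^2(D)\to L^2(D)}\le\delta
\qquad\text{and}\qquad
\nnz(R^\delta)\le C(\kappa/\delta)^d.
\]
Moreover, $R^\delta$ can be recovered exactly from a string of at most $C(\kappa/\delta)^d$ bits, by a decoder that depends only on the Haar basis and on $p$, $\kappa$, $\delta$. The constant $C$ depends only on $d$, $D$, $p$ and $C_\TT$.
\end{theorem}
\begin{proof}[Constructive proof]
Fix $L\in\N_0$. For $k\le\ell$ with $q:=L-k-\ell\ge0$, define
\begin{equation}\label{e:tau}
\tau_{k\ell}=\tau_{\ell k}:=\kappa\,(1+k)^{-2}\,2^{-L-q/2-d\ell/2}.
\end{equation}
Let $R^\delta$ arise from $R^{[L]}$ by replacing each block $R_{(k,\ell)}$ with $k+\ell\le L$ by its random rounding $\tau_{k\ell}Z_{(k,\ell)}$. Below we estimate the blocks with $k\le\ell$. The others obey the same bounds with $k$ and $\ell$ exchanged. Note that the pair $(k,q)$ determines $\ell$.

\emph{Step 1: accuracy.} Lemma~\ref{l:round} and \eqref{e:count} give
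\[
\Er\|(R-R^\delta)_{(k,\ell)}\|\lesssim\tau_{k\ell}2^{d\ell/2}=\kappa2^{-L}(1+k)^{-2}2^{-q/2}.
\]
This is summable over $k,q\ge0$. Together with Lemma~\ref{l:blocks}, it yields
\begin{equation}\label{e:error}
\Er\|R-R^\delta\|\le C_1\kappa2^{-L},\qquad C_1\lesssim1.
\end{equation}

\emph{Step 2: size.} Let $P_{k\ell}:=\#I_k\,\#I_\ell\lesssim2^{d(L-q)}$, and let $s_{k\ell}$ be the sum of the absolute values of the entries of $Z_{(k,\ell)}$. By Lemmas~\ref{l:entries} and~\ref{l:round},
\[
\Er s_{k\ell}\lesssim(1+k)^4\,2^{(d/2-1)(k+\ell)+L+q/2+d\ell/2}
=(1+k)^4\,2^{d(L-q)-dk/2+3q/2}.
\]
Put $\Sigma:=\sum_{k+\ell\le L}\sqrt{P_{k\ell}s_{k\ell}}$, where the sum runs over all blocks of the cross. Jensen's inequality and $d\ge1$ give
\begin{equation}\label{e:size}
\Er\Sigma\le C_22^{dL},\qquad
C_2\lesssim\sum_{k,q\ge0}(1+k)^2\,2^{-dk/4}\,2^{-(d-3/4)q}\lesssim1.
\end{equation}

\emph{Step 3: choice of $L$.} Let $L\ge0$ be minimal with $8C_1\kappa2^{-L}\le\delta$. Then $2^L\lesssim\kappa/\delta$, because $\delta\le\kappa$. By \eqref{e:error}, \eqref{e:size} and Markov's inequality, the two bounds
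\[
\|R-R^\delta\|\le\delta\qquad\text{and}\qquad\Sigma\le8C_22^{dL}
\]
hold simultaneously with probability at least $3/4$. Fix such an outcome. Lemma~\ref{l:code} shows $\nnz(R^\delta)\le\Sigma\lesssim(\kappa/\delta)^d$.

\emph{Step 4: encoding.} The decoder knows $L$ and the steps \eqref{e:tau}. It needs the layers and the integer blocks. The set $\mathcal S_k$ is closed under taking parents. It is therefore described by one membership bit for each cell of $\TT_0$ and one for each child of a member, listed level by level. By \eqref{e:count}, the sets $\mathcal S_0,\dots,\mathcal S_L$ take $\OO(2^{dL})$ bits in total, and they determine $I_0,\dots,I_L$. By Lemma~\ref{l:code}, the blocks $Z_{(k,\ell)}$ take another $\OO((L+1)^2+\Sigma)=\OO(2^{dL})$ bits.
\end{proof}

\begin{remark}
If $\Ab$ is symmetric, then $\GG$ is symmetric and positive semidefinite, and the approximation can be given the same properties. Take the symmetric part of $R^\delta$ and add $\delta$ to the diagonal entry of each of its nonzero rows. The error is then at most $2\delta$, and the number of nonzero entries grows by a factor of at most four.
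\end{remark}

\section{Compression from samples}\label{s:sampling}
Let $\omega_1,\dots,\omega_M$ be independent samples, and let $\E_M$ denote their empirical mean. Theorem~\ref{t:main} applies to the empirical distribution, whose layers and matrix entries are determined by the samples. A second moment assumption controls the sampling error in the operator norm.

\begin{corollary}\label{c:mc}
In the setting of Theorem~\ref{t:main}, assume in addition that $\E\big[\norm{1/\gb}{L^p(D)}^2\big]\le\kappa^2$. With probability at least $1/2$ over the samples and the rounding, the empirical distribution satisfies \eqref{e:ass} with $8\kappa$ in place of $\kappa$, and the construction applied to it yields a matrix $R_M^\delta$ with
\[
\|\GG-\RR_M^\delta\|\le\delta+C\kappa M^{-1/2}\qquad\text{and}\qquad\nnz(R_M^\delta)\le C(\kappa/\delta)^d.
\]
The constant $C$ depends only on $d$, $D$, $p$ and $C_\TT$.
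\end{corollary}
\begin{proof}
Let $\norm{\cdot}{S_r}$ be the Schatten norm with $r:=\max\{2,d\}$. Apply Lemmas~\ref{l:layers} and~\ref{l:blocks} to the deterministic coefficient $\Ab(\omega)$, with its own layers. The block $(k,\ell)$ has rank $\lesssim2^{d\min\{k,\ell\}}$, so
\[
\norm{\Gb(\omega)}{S_r}\lesssim\norm{1/\gb(\omega)}{L^p(D)}\sum_{k,\ell\ge0}2^{\min\{k,\ell\}-k-\ell}\lesssim\norm{1/\gb(\omega)}{L^p(D)}.
\]
The separable space $S_r$ has type $2$ for $2\le r<\infty$ \cite{TJ74}. Thus independent centered $S_r$-valued random variables satisfy $\E\norm{\sum_nX_n}{S_r}^2\le C_r\sum_n\E\norm{X_n}{S_r}^2$. It follows that $\E\|\GG-\E_M[\Gb]\|^2\lesssim\kappa^2/M$. Also, $\E\norm{\E_M[1/\gb]}{L^p(D)}\le\kappa$.

By Markov's inequality, each of the bounds $\|\GG-\E_M[\Gb]\|\le C\kappa M^{-1/2}$ and $\norm{\E_M[1/\gb]}{L^p(D)}\le8\kappa$ fails with probability at most $1/8$. Given the second bound, the rounding fails with probability at most $1/4$.
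\end{proof}

Every entry in the cross has a row or column index in a layer $k\le L/2$. Each sample therefore requires $\OO((\kappa/\delta)^{d/2})$ solutions of \eqref{e:model} and of its adjoint.

\begin{remark}[Log-normal coefficients]
Let $\Ab=e^{\boldsymbol Y}\mathrm{Id}$, where $\boldsymbol Y$ is a jointly measurable centered Gaussian field with essentially bounded realizations and pointwise variance at most $\varsigma^2$. Then $w\le e^{\varsigma^2/2}$, and Theorem~\ref{t:main} holds with $\kappa=|D|^{1/p}e^{\varsigma^2/2}$. If also $p\ge2$, Jensen's inequality shows that Corollary~\ref{c:mc} holds with $\kappa=|D|^{1/p}e^{p\varsigma^2/2}$. Neither the correlation length nor the extreme values of $\boldsymbol Y$ enter these bounds. This proves the log-normal extension of the sparsity result that was anticipated in \cite{FP20}.
\end{remark}

\section{Lower bounds}\label{s:lower}
In the Haar basis, no distribution allows a better order than that of Theorem~\ref{t:main}.

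\begin{theorem}\label{t:haarlower}
Let $\Ab$ be as in Theorem~\ref{t:main}. There are $c,\delta_0>0$, depending on $\Ab$ and the meshes, such that every Haar matrix $X$ with $\|R-X\|\le\delta\le\delta_0$ satisfies $\nnz(X)\ge c\,\delta^{-d}$.
\end{theorem}
\begin{proof}
Let $\ub:=\Gb1$. Friedrichs' inequality gives $1\prec C$. By \eqref{e:energy} and the Cauchy--Schwarz inequality, $\norm{\nabla\ub}{L^1(D)}\lesssim\int_D1/\gb\,dx$, which is integrable on $\Omega$. Thus $u:=\GG1=\E[\ub]$ belongs to $W^{1,1}_0(D)$. Since $(1,\ub)>0$ almost surely, we have $u\ne0$ and hence $\nabla u\ne0$.

For a cell $T$, let $\xi_T$ be the mean of $\nabla u$ over $T$. By \eqref{e:mesh}, a slab whose width is a sufficiently small multiple of $h_T$ covers at most half of $T$. So there is $c_1>0$ with $\norm{\xi_T\cdot x-b}{L^1(T)}\ge c_1h_T|\xi_T||T|$ for all $b\in\R$. The Poincar\'e inequality in \eqref{e:mesh}, applied to $u-\xi_T\cdot x$, then gives
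\begin{equation}\label{e:osc}
\inf_{b\in\R}\norm{u-b}{L^1(T)}\ge h_T\Big(c_1\norm{\nabla u}{L^1(T)}-(c_1+C_\TT)\norm{\nabla u-\xi_T}{L^1(T)}\Big).
\end{equation}

Let $v$ be a linear combination of $N$ Haar functions. It is constant on all but at most $N$ cells of $\TT_n$, and the exceptional cells have total measure $\lesssim N2^{-dn}$. Sum \eqref{e:osc} over the other cells. As $n\to\infty$, we have $\sum_{T\in\TT_n}\norm{\nabla u-\xi_T}{L^1(T)}\to0$. By absolute continuity of the integral of $|\nabla u|$, there are therefore $\varepsilon,c_2,n_0>0$ such that
\[
\norm{u-v}{L^1(D)}\ge c_22^{-n}\qquad\text{whenever }n\ge n_0\text{ and }N\le\varepsilon2^{dn}.
\]
Take for $v$ the image of $1$ under $X$. Then $N\le\nnz(X)$ and $\norm{u-v}{L^1(D)}\le|D|\delta$. For small $\delta$, the largest $n$ with $c_22^{-n}>|D|\delta$ is at least $n_0$. Hence $\nnz(X)>\varepsilon2^{dn}\ge c\,\delta^{-d}$.
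\end{proof}

This argument uses the low order of the Haar basis. For rough coefficients, however, a change of basis does not help. Let $\MM$ be the set of symmetric coefficients with spectrum in $[\gamma_{\min},\gamma_{\max}]$ almost everywhere, where $0<\gamma_{\min}<\gamma_{\max}$. Write $G_A$ for the solution operator of $A\in\MM$.

\begin{theorem}\label{t:lower}
There are $c,\delta_0>0$, depending only on $D$, $\gamma_{\min}$ and $\gamma_{\max}$, such that the following holds for $0<\delta\le\delta_0$.
\begin{itemize}
\item[(a)] For every orthonormal basis of $L^2(D)$ there is $A\in\MM$ such that each matrix in this basis approximating $G_A$ to accuracy $\delta$ has at least $c\,\delta^{-d}$ nonzero entries.
\item[(b)] For every map from bit strings to operators there is $A\in\MM$ such that each string whose image approximates $G_A$ to accuracy $\delta$ has length at least $c\,\delta^{-d}$.
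\end{itemize}
\end{theorem}
\begin{proof}
We construct a hypercube of solutions for one fixed source. Part (a) then follows by a hypercube argument of the kind introduced by Kashin \cite{Kas85}.

Let $Q\subset D$ be an open cube of side $r$, and let $Q'$ be the concentric cube of side $r/2$. By rescaling a fixed function, choose $u_0\in C_c^\infty(Q)$ with $\nabla u_0=e_1$ on $Q'$ and $\|\Delta u_0\|=C_dr^{d/2-1}$. Divide $Q'$ into $N=n^d$ cubes $x_i+(0,h)^d$, where $h=r/(2n)$. Fix $0\ne\psi\in C_c^\infty((0,1)^d)$ with $|\nabla\psi|\le1$, and let $0<\eta\le1/12$. For $\sigma\in\{\pm1\}^N$ put
\[
u_\sigma:=u_0+\eta h\sum_{i=1}^N\sigma_i\,\psi\big((\cdot-x_i)/h\big).
\]
On $Q'$, let $y:=\nabla u_\sigma$ and $z:=e_1-y$, so that $|z|\le\eta$ and $|y|\ge1/2$. Define
\[
B_\sigma:=\frac{zy^T+yz^T}{|y|^2}-\frac{(z\cdot y)\,yy^T}{|y|^4}\quad\text{on }Q',\qquad B_\sigma:=0\quad\text{elsewhere.}
\]
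This matrix is symmetric, has norm at most $6\eta$, and satisfies $B_\sigma y=z$ on $Q'$. For $\alpha>0$, the coefficient $A_\sigma:=\alpha(\mathrm{Id}+B_\sigma)$ thus satisfies $A_\sigma\nabla u_\sigma=\alpha\nabla u_0$ in $D$. Hence $u_\sigma$ solves \eqref{e:model} with the source $-\alpha\Delta u_0$, which does not depend on $\sigma$.

Let $f$ be this source normalized in $L^2(D)$, and let $\psi_1,\dots,\psi_N$ be the normalized bumps, which are orthonormal. Then
\begin{equation}\label{e:cube}
G_{A_\sigma}f=\tilde u_0+\frac\theta{\sqrt N}\,v_\sigma,\qquad v_\sigma:=\sum_{i=1}^N\sigma_i\psi_i,\qquad\theta=\frac{c_d\,\eta\,r^2}{\alpha\,n},
\end{equation}
where $\tilde u_0$ does not depend on $\sigma$ and $c_d>0$ depends only on $d$. Take $\alpha:=(\gamma_{\min}+\gamma_{\max})/2$, and take $\eta$ so small that every $A_\sigma$ lies in $\MM$. Let $n$ be maximal with $\theta>2\delta$. Then $N\ge c\,\delta^{-d}$ for small $\delta$.

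(a) Let $(b_j)$ be the basis and put $\beta_j:=\sum_i(\psi_i,b_j)^2$. Then $\beta_j\le1$ and $\sum_j\beta_j=N$. The average of $(v_\sigma,b_j)^4$ over all $\sigma$ is at most $3\beta_j^2\le3\beta_j$. So some $\sigma$ satisfies $\sum_j(v_\sigma,b_j)^4\le3N$. By the Cauchy--Schwarz inequality, the squares of at most $N/12$ of these coefficients sum to at most $N/2$. Thus $v_\sigma$ has distance at least $\sqrt{N/2}$ from every combination of at most $N/12$ basis functions.

Suppose that both $G_{A_\sigma}$ and $G_{A_{-\sigma}}$ had $\delta$-approximations with at most $N/24$ nonzero entries. By \eqref{e:cube}, the function $2\theta N^{-1/2}v_\sigma$ would lie within $2\delta$ of such a combination. This gives $\sqrt2\,\theta\le2\delta$, a contradiction.

(b) If $\sigma$ and $\sigma'$ differ in at least $N/4$ positions, then $\|G_{A_\sigma}-G_{A_{\sigma'}}\|\ge\theta>2\delta$ by \eqref{e:cube}. The sign vectors served by one string therefore lie in a Hamming ball of radius $N/4$. By Hoeffding's inequality, this ball contains at most $e^{-N/8}2^N$ vectors. At least $e^{N/8}$ different strings are needed, so some $A_\sigma$ requires a string of length at least $N/8-1$.
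\end{proof}

Multiplying a coefficient by $1/s$ multiplies both its solution operator and $\kappa$ by $s$. Theorem~\ref{t:lower} therefore shows that the dependence on $\kappa$ in Theorem~\ref{t:main} is optimal as well.

\begin{remark}[The exponent $p$]
Let $1\le p<d/2$. In the preceding proof, take $\eta=1/12$ and $\alpha=r^{d/p}$, and replace $A_\sigma$ by the identity outside $Q$. The solutions are supported in $Q$, so \eqref{e:cube} remains valid. We have $\norm{1/\gamma}{L^p(D)}\le2+|D|^{1/p}$, while $\theta=c_d\eta\,r^{2-d/p}/n$. For any fixed $\delta$ and $n$, we get $\theta>2\delta$ by taking $r$ small. The proof of (a) then shows that more than $n^d/24$ entries are needed. Hence no bound in terms of $\kappa/\delta$ is possible for these $p$.
\end{remark}

Finally, we show that deleting entries cannot replace the rounding in Section~\ref{s:rounding}.

\begin{proposition}\label{p:trunc}
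Let $D=(0,1)^d$ and $\Ab=\mathrm{Id}$, and use the classical Haar basis on dyadic cubes. There are $c,\delta_0>0$ with the following property. If $X$ arises from $R$ by setting entries to zero and $\|R-X\|\le\delta\le\delta_0$, then $\nnz(X)\ge c\,|\log\delta|\,\delta^{-d}$.
\end{proposition}
\begin{proof}
The Green's function $g$ is smooth in $D\times D$ off the diagonal, and $\partial_{x_1}\partial_{y_1}g$ does not vanish identically there. Indeed, this derivative equals $-1$ if $d=1$. For $d\ge2$ it is unbounded near the diagonal, because $g$ differs from the fundamental solution by a smooth function. Choose disjoint closed dyadic cubes $U,U'\subset D$ of a common level $n_0$ such that, on $U\times U'$, the derivative has one sign and is bounded away from zero.

For a dyadic cube $T$, let $\phi_T$ be the wavelet that changes sign only in the first coordinate. Then $\phi_T=\partial_{x_1}\vartheta_T$, where $\vartheta_T\ge0$ is supported in $T$, is a hat function of $x_1$, and has integral $h_T^{1+d/2}/4$. For $k,\ell\ge n_0$, consider the submatrix with entries
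\[
(\phi_T,\GG\phi_{T'})=\int_T\int_{T'}\partial_{x_1}\partial_{y_1}g(x,y)\,\vartheta_T(x)\vartheta_{T'}(y)\,dy\,dx,
\]
where $T\in\TT_k$ lies in $U$ and $T'\in\TT_\ell$ lies in $U'$. It has $P=2^{d(k+\ell-2n_0)}$ entries. They have a common sign, and their moduli are at least a constant times $2^{-(1+d/2)(k+\ell)}$.

If at least $P/2$ of them are deleted, test $R-X$ with the normalized indicator vectors of these rows and columns. This gives $\|R-X\|\ge c_12^{-k-\ell}$ with a constant $c_1>0$. Let $L$ be maximal with $c_12^{-L}>\delta$. Each of the $L-2n_0+1$ disjoint submatrices with $k+\ell=L$ then retains at least $\frac122^{d(L-2n_0)}$ entries. This proves the claim.
\end{proof}

\end{document}
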